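# On the Minimum Order of Distributed Controllers for Continuum Swarms: Zero or Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed controller for a continuum swarm can be modeled as a spatial differential operator, whose order measures how much each agent must sense. We study the minimum order needed to produce a prescribed swarm behavior. We work on a smooth bounded convex domain of dimension at least two, over a finite horizon and a compact family of positive initial densities and smooth setpoints. Controllers are static and may depend on position, and an arbitrarily small Wasserstein error is allowed. In this setting, the minimum order is always zero or two. Every classically well-posed parabolic first-order controller can be emulated by a smooth pointwise controller, whose closed loop is understood in the entropy sense. Every behavior that depends continuously on time and data, however centralized, can be emulated by a second-order controller, in the sense that all energy solutions of the closed loop follow it. Both values occur: diffusion toward the setpoint has order zero, while optimal transport has order two for suitable initial densities.

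**Index Terms:** Distributed control, continuum swarms, limits of performance, conservation laws, optimal transport.

## I. Introduction

A large robotic swarm is conveniently described by its density, which is transported by the velocities that the agents choose. When there are too many agents for a central planner, each must choose its velocity from what it can sense nearby. The designer would therefore like to know which collective behaviors each level of sensing makes possible.

Emerick, Chhatoi, and Bamieh [1] made this precise by modeling a distributed controller as a spatial differential operator. A controller of order 0, also called *pointwise*, reads the density and the setpoint at the agent's location. A controller of order 1 also reads their gradients, and so on. They asked for the minimum order that a given behavior requires, and studied the case of stabilization. They showed that an order-1 law has strong stability properties and, under a linearization hypothesis, that pointwise laws cannot share all of them. This suggests a hierarchy of increasingly capable controllers, with a first step between orders 0 and 1.

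Earlier work on locality in control includes [2], [3], on the spatial decay of optimal linear feedback, and [4], which uses communication to implement optimal transport. Closer to our methods are results on what local equations can emulate. Higher-order equations can be approximated by first-order hyperbolic systems [5], but this adds unknowns and so amounts to a dynamic controller. Camar-Eddine and Seppecher determined the limits of linear diffusion and elasticity energies in three dimensions [6], [7]. The former retain a maximum principle, while the latter are essentially arbitrary. That contrast, and the use of thin connecting fibers, are precedents for our results. Poláčik [8] and Vakulenko [9] realize finite-dimensional dynamics on invariant manifolds of parabolic equations and systems. Here, a single conserved nonnegative field must follow a prescribed evolution from prescribed initial data.

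In this paper, we answer the question of [1] for approximation over a finite horizon by position-dependent controllers, in every dimension $n\ge2$. The hierarchy turns out to have a single step, located between orders 1 and 2. For the controller classes and compact families of data specified in Section II, we prove that:

1. well-posed parabolic order-1 controllers can be emulated by pointwise controllers, by means of shocks;
2. every continuous behavior can be emulated by a static order-2 controller;
3. order 2 is in general necessary for motion along Wasserstein geodesics.

In the first two results, one controller serves all setpoints in the family, and it reads only the local value of the setpoint.

Section II states the problem and the main result. Sections III, IV, and V treat the three statements above, and Section VI concludes. Complete proofs are in the Appendix.

## II. Problem Formulation and Description of Model

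### A. Problem Formulation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be open, bounded, and convex, with smooth boundary and outer normal $\hat n$. We specify a controller by its flux $F=\rho v$, so that the closed loop is

$$\partial_t\rho_t=-\nabla\cdot F\quad\text{in }\Omega,\qquad F\cdot\hat n=0\quad\text{on }\partial\Omega. \tag{1}$$

As in [1], the controller has order $m$ if $F(x)$ is a function of $x$ and of the derivatives up to order $m$, at $x$, of the density $\rho$ and the setpoint $\mu$.

We write $\|\cdot\|$ for the $L^1(\Omega)$ norm, extended to measures as the total variation. The Wasserstein distances satisfy

$$W_2^2(\rho,\rho')\le\operatorname{diam}(\Omega)\,W_1(\rho,\rho')\le\operatorname{diam}(\Omega)^2\,\|\rho-\rho'\|. \tag{2}$$

Fix a horizon $T>0$ and a compact set $\mathcal D\subset C^\infty(\bar\Omega)\times C(\bar\Omega)$ of *data* $(\mu,\rho_0)$. Both entries are probability densities that are strictly positive on $\bar\Omega$. Let $\mathcal M$ be the set of setpoints occurring in $\mathcal D$.

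**Definition 1** (Behavior). A *behavior* is a $W_2$-continuous map $(t,\mu,\rho_0)\mapsto S_t(\mu,\rho_0)$ from $[0,T]\times\mathcal D$ to the probability measures on $\bar\Omega$, with $S_0(\mu,\rho_0)=\rho_0$.

Any controller whose trajectories depend continuously on time and data defines a behavior. It may be centralized, time-varying, or equipped with memory and communication.

**Definition 2** (Order of a Behavior). A behavior is *achievable at order $m$* if, for each $\varepsilon>0$, there is an admissible controller of order $m$ all of whose trajectories satisfy

$$W_2\big(\rho_t,S_t(\mu,\rho_0)\big)\le\varepsilon\qquad\text{for all }t\in[0,T],\ (\mu,\rho_0)\in\mathcal D .$$

The least such $m$ is the *order* of the behavior.

**Problem 3** (Minimum Order). Determine which orders a behavior can have.

### B. Admissible Controllers

Equation (1) is hyperbolic at order 0, parabolic at order 1, and dispersive at order 2. Each case has its own notion of solution.

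**Definition 4** (Admissible Controllers).

*Order 0.* The flux $F=f(x,\rho,\mu)$ is smooth and vanishes for $(x,\rho)$ outside a compact subset of $\Omega\times(0,\infty)$. The trajectories are the entropy solutions of (1).

*Order 1.* The flux $F(x,\rho,\nabla\rho,\mu,\nabla\mu)$ is smooth for $\rho,\mu>0$. It is *parabolic*, meaning that as a function of $p=\nabla\rho$, with the other arguments fixed,

$$(p-p')\cdot\big(F(p)-F(p')\big)\le0. \tag{3}$$

For each datum, the trajectory is a positive classical solution of (1) in $C((0,\infty);C^2(\bar\Omega))$. The map $(t,\mu,\rho_0)\mapsto\rho_t$ is continuous from $[0,\infty)\times\mathcal D$ to $L^1$.

*Order 2.* The flux has the form

$$F=f(x,\rho,\mu)-A(x)\nabla\xi+\mathcal L\xi,\qquad \xi=\beta(\rho), \tag{4}$$

where:

- $f$ is as for order 0, and $A$ is smooth, symmetric, and positive definite on $\bar\Omega$;
- $\beta:(0,\infty)\to\mathbb R$ is smooth, with $\beta'\ge1$, $\beta(r)=\log r$ near $0$, and $\beta(r)=r$ for large $r$;
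- $\mathcal L$ is a linear, vector-valued differential operator of order 2 with coefficients in $C_c^\infty(\Omega)$, and $B(\xi,\eta):=\int\mathcal L\xi\cdot\nabla\eta$ is skew-symmetric.

The trajectories are the *energy solutions* of (1). These are the weakly continuous curves of nonnegative functions $\rho_t\in L^2$, with $\xi\in L^2(0,T;H^1)$, such that for all $t\in[0,T]$ and $\eta\in C^\infty(\bar\Omega)$,

$$\int(\rho_t-\rho_0)\,\eta=\int_0^t\Big[\int(f-A\nabla\xi)\cdot\nabla\eta+B(\xi,\eta)\Big], \tag{5}$$

$$\int H(\rho_t)+\int_0^t\!\!\int A\nabla\xi\cdot\nabla\xi\le\int H(\rho_0)+\int_0^t\!\!\int f\cdot\nabla\xi . \tag{6}$$

Here $H(r):=\int_0^r\beta$, and $B$ is extended to $H^1\times H^2$ by one integration by parts.

By Kruzhkov's theorem [10], entropy solutions exist, are unique, remain probability densities, and contract the $L^1$ distance. Condition (3) is the natural requirement at order 1: where it fails, the linearized closed loop is a backward heat equation in some direction.

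Energy solutions always exist (Lemma C1). We do not prove that they are unique, which is why Definition 2 requires the estimate for *all* of them.

### C. Main Result

**Theorem 5.** *In the setting above, every behavior has order $0$ or order $2$. Both values occur for suitable $\mathcal D$.*

This follows from (2), Theorems 6 and 8, Example 7, and Corollary 10. Since order 2 already achieves every behavior, we do not need to specify admissible controllers of higher order.

## III. Pointwise Emulation of First-Order Controllers

**Theorem 6.** *Let $\rho_t$ denote the trajectories of an admissible order-1 controller, and let $\varepsilon>0$. There is an admissible pointwise controller whose trajectories $\tilde\rho_t$ satisfy $\|\tilde\rho_t-\rho_t\|\le\varepsilon$ for all $t\in[0,T]$ and all data in $\mathcal D$.*

*Sketch of Proof.* Take finitely many snapshots of the order-1 trajectories. We seek a pointwise flux which, on a slight modification of each snapshot, has nearly the same divergence as $F$. The $L^1$ contraction then forces entropy solutions to follow the snapshots.

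Where the snapshots take distinct values, the number $\rho(x)$ identifies the snapshot, and the flux can be assigned freely. A constraint arises only where two snapshots cross. A stationary shock can carry one across the other if the descending snapshot has the larger normal flux, and this is the inequality that (3) provides. For snapshots with different setpoints it may fail. We then move the crossing to a point where the value $\mu(x)$ tells the setpoints apart. The full proof is in Appendix A. ∎

**Example 7** (Error-Gradient Controller). The controller $v=-\nabla(\rho-\mu)/\rho$ of [11], [1] makes the error solve the Neumann heat equation. It is admissible if all data satisfy the positivity condition $\min\mu+\min(\rho_0-\mu)>0$ of [1]. The controller $v=-\nabla\log(\rho/\mu)$ gives a linear Fokker–Planck equation and is admissible for every $\mathcal D$. By Theorem 6, both behaviors have order 0.

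In particular, the heat flow on $\mathcal D$ is an $L^1$ limit of inviscid scalar conservation laws with smooth, time-independent fluxes. Shocks are essential here, since two $C^1$ solutions of the same pointwise closed loop remain at constant $L^1$ distance. There is no conflict with the limitations in [1], which concern exact symmetry and exact asymptotic stability.

## IV. Universality of Second-Order Controllers

**Theorem 8.** *Every behavior is achievable at order $2$.*

*Sketch of Proof.* We first approximate the behavior by a finite planar network of compartments, in which the flow along an edge depends on the density at its tail and on one value of the setpoint. Large compartments hold nearly all of the swarm. Small ones hold a clock, a record of the initial state, and intermediate computations.

We then draw the network in $\Omega$. Strong diffusion keeps the density nearly constant in each compartment. On each edge, a strong skew-symmetric term, combined with transverse diffusion, forces the density to interpolate rigidly between its two end values. A pointwise flux placed near the tail therefore reads the tail density and moves mass accordingly, with almost no disturbance to the value it reads. The full proof is in Appendices B and C. ∎

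Thus, in the sense of Definition 2, higher derivatives and nonlocal sensing add nothing to order 2. The same holds for the controllers with memory and communication proposed in [1, Sec. II-C], provided that their trajectories are continuous in time and data. A small fraction of the swarm can serve as the memory.

## V. Fundamental Limitations of Low-Order Controllers

**Proposition 9.** *If $S$ is achievable at order $0$ or $1$, then*

$$\|S_t(\mu,\rho_0)-S_t(\mu,\rho_0')\|\le\|\rho_0-\rho_0'\| \tag{7}$$

*for all $t\in[0,T]$ and $(\mu,\rho_0),(\mu,\rho_0')\in\mathcal D$.*

Any behavior that amplifies a small difference between initial states, as a collective decision does, therefore has order 2. So does motion along Wasserstein geodesics. These are the paths of least kinetic energy [12], and they arise in optimal centralized swarm control [13].

**Corollary 10.** *Let $s:[0,T]\to[0,1]$ be continuous and not identically zero, with $s(0)=0$. Let $S_t(\mu,\rho_0)$ be the point at fraction $s(t)$ along the $W_2$ geodesic from $\rho_0$ to $\mu$. For every setpoint $\mu$, there are smooth positive densities $\rho_0,\rho_0'$ such that $S$ has order $2$ whenever $\mathcal D$ contains $(\mu,\rho_0)$ and $(\mu,\rho_0')$.*

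Both results are proved in Appendix D.

## VI. Conclusion

For finite-horizon approximation on compact families of data in dimension $n\ge2$, the admissible controllers have two levels of capability. Orders 0 and 1 can produce only $L^1$-nonexpansive behaviors, and order 1 adds nothing to order 0. Order 2 produces all continuous behaviors.

These are existence results. The controllers depend on position, and their gains and spatial complexity are not bounded as $\varepsilon\to0$. The benefit of sensing a gradient must therefore be sought in properties such as symmetry, bounded speed, or exact performance. We have not treated those constraints, infinite horizons, or dimension one.

## Appendix

Results from the main text are restated with their numbers in parentheses. Results that appear only here are numbered by appendix letter.

### A. Analysis of Pointwise Controllers

For an admissible pointwise flux $f$, write $f^\mu(x,u):=f(x,u,\mu(x))$. We call $(w,g)\in L^\infty(\Omega)\times C_c^\infty(\Omega)$ a *stationary pair* of $f^\mu$ if, for every $c\in\mathbb R$,

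$$\nabla\cdot\big[\operatorname{sgn}(w-c)\big(f^\mu(x,w)-f^\mu(x,c)\big)\big]\le\operatorname{sgn}(w-c)\big(g-(\nabla_x\cdot f^\mu)(x,c)\big) \tag{8}$$

in distributions. That is, $w$ is a stationary entropy solution with source $g$.

**Lemma A1.** *Let $\tilde\rho$ be an entropy solution and $(w,g)$ a stationary pair of $f^\mu$. For every $\tau>0$, in distributions,*

$$\tau\frac{d}{dt}\|\tilde\rho_t-w\|\le\|\tilde\rho_t-w-\tau g\|-\|\tilde\rho_t-w\|.$$

*Proof.* Apply Kruzhkov's doubling of variables [10] to $\tilde\rho_t(x)$ and $w(y)$. The only additional term is $-\operatorname{sgn}(z)g(y)$, where $z=\tilde\rho_t(x)-w(y)$. By convexity, it is at most $(|z-\tau g(y)|-|z|)/\tau$. This bound is Lipschitz in $z$ and $g$, so it passes to the limit $y\to x$. ∎

For an order-1 flux, write $F^\mu[\sigma]:=F(x,\sigma,\nabla\sigma,\mu,\nabla\mu)$.

**Lemma A2.** *Let $F$ be smooth and satisfy (3). Let $\sigma_1,\dots,\sigma_P\in C^2(\bar\Omega)$ be positive, and let $\delta>0$. There is an admissible pointwise flux $f$ such that, for every $\alpha\le P$ and $\mu\in\mathcal M$, some stationary pair $(w,g)$ of $f^\mu$ satisfies*

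$$\|w-\sigma_\alpha\|\le\delta,\qquad\|g-\nabla\cdot F^\mu[\sigma_\alpha]\|\le\|F^\mu[\sigma_\alpha]\cdot\hat n\|_{L^1(\partial\Omega)}+\delta. \tag{9}$$

*Proof.* **1) Chambers and walls.** The quantities in (9) change little, uniformly in $\mu$, if the profiles $\sigma_\alpha$ are perturbed in $C^2$ or a small multiple of $-\nabla\rho$ is added to $F$. We may thus assume that $\sigma_\alpha\in C^\infty(\mathbb R^n)$ and that (3) is strict for $p\ne p'$.

For each forest on $\{1,\dots,P\}$, consider the map listing the differences $\sigma_\alpha-\sigma_{\alpha'}$ along its edges. After adding small generic constants to the profiles, Sard's theorem makes $0$ a regular value of all these maps and of their restrictions to $\partial\Omega$. Near any point of $\bar\Omega$, there are then coordinates in which the sets $\{\sigma_\alpha=\sigma_{\alpha'}\}$ and $\partial\Omega$ passing through that point are distinct hyperplanes.

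Call a component of $\{x\in\Omega:\text{all }\sigma_\alpha(x)\text{ are distinct}\}$ a *chamber*. By the local description and compactness, there are finitely many chambers. Each is a Lipschitz domain on which the ranking of the profiles is constant. Up to a null set, its boundary consists of part of $\partial\Omega$ and of *walls*. The wall between chambers $a$ and $a'$ is the part of their common boundary in $\Omega$ where exactly one pair of profiles agrees.

Orient each wall, say from $a$ to $a'$ with unit normal $\mathbf n$, and define for each profile

$$Q_\gamma(\mu):=\int_{\rm wall}F^\mu[\sigma_\gamma]\cdot\mathbf n .$$

Let $\sigma_\alpha,\sigma_{\alpha'}$ be the pair that agrees on the wall, with $\sigma_\alpha>\sigma_{\alpha'}$ in $a$. Then $\mathbf n$ is a positive multiple of $-\nabla(\sigma_\alpha-\sigma_{\alpha'})$. The strict form of (3) gives $Q_\alpha(\mu)>Q_{\alpha'}(\mu)$.

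If $\mu=\mu'$ on $a$, then $Q_\gamma(\mu)=Q_\gamma(\mu')$ for all $\gamma$. Hence $\sup_a|\mu-\mu'|$ is positive on the compact set of pairs for which $Q_\alpha(\mu)\le Q_{\alpha'}(\mu')$. So there is $\theta>0$ such that, for every wall and all $\mu,\mu'\in\mathcal M$,

$$Q_\alpha(\mu)>Q_{\alpha'}(\mu')\qquad\text{or}\qquad\sup_a|\mu-\mu'|>4\theta. \tag{10}$$

**2) Labels and links.** Cover $\mathcal M$ by sets $\mathcal M_i=\{\mu\in\mathcal M:\|\mu-\mu_i\|_{C^2}\le\theta\}$, with $\mu_i\in\mathcal M$ and $i=1,\dots,I$. After decreasing $\theta$, it suffices to prove (9) for $\mu\in\mathcal M_i$ with $F^{\mu_i}$ in place of $F^\mu$ and $\delta/2$ in place of $\delta$.

A *label* is a pair $k=(\alpha,i)$, and we put $\mathcal M_k:=\mathcal M_i$. There are $r=PI$ labels. In each chamber, rank the labels first by their profiles and then by $i$.

Across a wall, the block of labels $(\alpha,i)$ descends past the adjacent block $(\alpha',i')$. Perform this exchange by $I^2$ adjacent transpositions. This gives a chain of $I^2$ directed *links* from $a$ to $a'$, with new intermediate nodes that each carry a ranking. On every link of the chain, assign to each label $(\gamma,j)$ the flow $Q_{(\gamma,j)}:=Q_\gamma(\mu_j)$.

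The net outflow $G_k(a)$ of label $k=(\alpha,i)$ is zero at intermediate nodes. At a chamber, the divergence theorem gives

$$G_k(a)=\int_a\nabla\cdot F^{\mu_i}[\sigma_\alpha]-\int_{\partial a\cap\partial\Omega}F^{\mu_i}[\sigma_\alpha]\cdot\hat n. \tag{11}$$

On each link, one label $k=(\alpha,i)$ descends past one label $l=(\alpha',i')$. Call the link a *gate* if $Q_k\ge Q_l$, and a *switch* otherwise. For a switch, (10) shows that $|\mu_i-\mu_{i'}|>4\theta$ on a nonempty open subset of the chamber $a$ where its chain starts.

**3) Geometry.** Flatten each wall near one of its points, and draw $I^2$ small concentric hemispheres on the side of $a$. Remove the largest closed half-ball from $a$. Assign the open half-shells, in order, to the intermediate nodes. Attach the innermost open half-ball, with its base, to $a'$.

Every node now has a connected open set $U_a$, and these sets are disjoint. On the hemisphere belonging to each link $e$, mark a point $x_e$ off the wall.

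For each switch in turn, move $x_e$ into the open set found in Step 2. Use a diffeomorphism supported in a thin neighborhood of an arc that lies in the chamber and avoids the other marked points. Such an arc exists because $n\ge2$. Replace all sets $U_a$ by their images. Each chamber then differs from its set $U_a$ by a set of arbitrarily small measure.

Choose small neighborhoods $N_e$ of the points $x_e$, with disjoint closures. Each is divided by a smooth hypersurface $\Sigma_e$ into a part belonging to the tail node and a part belonging to the head node. For a switch, take $N_e$ so small that the setpoints in $\mathcal M_k$ and in $\mathcal M_l$ take their values on $N_e$ in disjoint closed intervals $I_k$ and $I_l$.

Let $\mathbf n$ now be the normal to $\Sigma_e$ pointing from tail to head. Choose a vector field $X_e\in C_c^\infty(N_e)$ that is divergence-free near $\Sigma_e$, with $X_e\cdot\mathbf n\ge0$ and $\int_{\Sigma_e}X_e\cdot\mathbf n=1$. For a flat hypersurface, a suitable bump function times $\mathbf n$ will do. The general case follows by the Piola transform.

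**4) The flux.** Consider a link on which $k$ descends past $l$. Give the labels $j\ne k$ the levels $\lambda_j\in\{2,4,\dots,2r-2\}$ according to their ranking. Give $k$ the level $\lambda_l+1$ on the tail side and $\lambda_l-1$ on the head side.

Choose a smooth function $\phi_e(u,\nu)$, vanishing for $u$ outside a compact subset of $(0,\infty)$, with $\phi_e(\lambda_j,\cdot)=Q_j$ for $j\ne k,l$. For $u\in[\lambda_l-1,\lambda_l+1]$, require the following.

- For a gate: $\phi_e\le Q_k$, with $\phi_e(\lambda_l\pm1,\cdot)=Q_k$ and $\phi_e(\lambda_l,\cdot)=Q_l$.
- For a switch: $\phi_e(u,\nu)=Q_k$ for $\nu\in I_k$, and $\phi_e(u,\nu)=Q_l$ for $\nu\in I_l$.

On each $U_a$, choose smooth positive functions $w_k$, strictly ordered by the ranking of $a$, that equal the above levels on each $N_e\cap U_a$. For a chamber, require also that $w_{(\alpha,i)}=\sigma_\alpha+i\kappa$, with $\kappa>0$ small, on a compact subset of $U_a\cap a$ that has nearly full measure and misses every $\bar N_e$.

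A partition of unity provides such functions, since the positive vectors with a given strict ranking form a convex set. They can be bounded by $2r+\max_\alpha\|\sigma_\alpha\|_\infty$, independently of the geometry. Put $w_k=0$ outside $\bigcup_aU_a$. If $\kappa$ and the exceptional sets are small enough, then $\|w_k-\sigma_\alpha\|\le\delta/2$.

By (11), we can choose $g_k\in C_c^\infty(\bigcup_aU_a)$ with $\int_{U_a}g_k=G_k(a)$ for every node and

$$\|g_k-\nabla\cdot F^{\mu_i}[\sigma_\alpha]\|\le\|F^{\mu_i}[\sigma_\alpha]\cdot\hat n\|_{L^1(\partial\Omega)}+\delta/2 .$$

Write $Q_k^e$ for the flow of label $k$ on link $e$. On each $U_a$, the function $g_k-\sum_eQ_k^e\,\nabla\cdot X_e$ is smooth, compactly supported, and of integral zero. Since each $U_a$ is connected, this function equals $\nabla\cdot q_k$ for a vector field $q_k\in C_c^\infty(\bigcup_aU_a)$. Define

$$f(x,u,\nu):=\sum_e\phi_e(u,\nu)X_e(x)+\sum_k\psi\big(u-w_k(x)\big)q_k(x).$$

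Here $\psi$ is a bump function with $\psi(0)=1$. Its support radius is smaller than all the $w_k$, and all gaps between them, on the supports of the fields $q_j$. Thus $f$ is admissible.

**5) Verification.** Let $\mu\in\mathcal M_k$. By construction,

$$f^\mu(x,w_k(x))=\sum_eQ_k^eX_e(x)+q_k(x)\quad\text{a.e.},$$

and the right side is a smooth field with divergence $g_k$. On each $U_a$ the function $w_k$ is smooth, so (8) holds there with equality. Near any point outside $\bigcup_aU_a\cup\bigcup_eN_e$, both $f$ and $g_k$ vanish.

It remains to consider $\Sigma_e$, across which $w_k$ jumps only if $k$ is the descending label. In that case, the normal component of the bracket in (8) jumps by

$$-2\big(Q_k^e-\phi_e(c,\mu(x))\big)X_e\cdot\mathbf n\le0$$

if $|c-\lambda_l|<1$, and it does not jump otherwise. Hence $(w_k,g_k)$ is a stationary pair. ∎

(**Theorem 6.**) *The trajectories of an admissible order-1 controller are approximated in $L^1$, uniformly on $[0,T]\times\mathcal D$, by those of admissible pointwise controllers.*

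*Proof.* We compare the entropy solution with an implicit time discretization, in the manner of Crandall and Evans [14]. Let $0<\varepsilon\le1/2$, and fix a datum $(\mu^\circ,\rho_0^\circ)$ with trajectory $\rho^\circ$.

Choose $t_0>0$ such that $\sigma(t):=\rho^\circ_{t+t_0}$ satisfies $\|\sigma(t)-\rho_t^\circ\|\le\varepsilon$ on $[0,T]$. Then $\sigma\in C^1([0,T];L^1)$. Put $L:=1+\max\|\dot\sigma\|$ and $C:=L^2/\varepsilon$, so that $Ls\le\varepsilon+Cs^2$ for $s\ge0$.

Choose a step $\tau\le1$ with $T/\tau$ an integer, so small that the profiles $\sigma_j:=\sigma(j\tau)$ satisfy

$$\|\sigma_j-\tau\dot\sigma(j\tau)-\sigma_{j-1}\|\le\tau\varepsilon,\qquad C\tau(\tau+T)+L\tau\le\varepsilon .$$

All data $(\mu,\rho_0)$ in some neighborhood of $(\mu^\circ,\rho_0^\circ)$ satisfy $\|\rho_t-\rho_t^\circ\|\le\varepsilon$ on $[0,T]$ and

$$\|\nabla\cdot F^\mu[\sigma_j]+\dot\sigma(j\tau)\|+\|F^\mu[\sigma_j]\cdot\hat n\|_{L^1(\partial\Omega)}\le\varepsilon\qquad\text{for all }j .$$

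Cover $\mathcal D$ by finitely many such neighborhoods. Apply Lemma A2 to all of their profiles together, with $\delta$ equal to $\varepsilon$ times the smallest of their steps.

For a datum in one of these neighborhoods, we obtain stationary pairs $(w_j,g_j)$ with $\|w_j-\sigma_j\|\le\tau\varepsilon$ and $\|g_j+\dot\sigma(j\tau)\|\le2\varepsilon$. Hence $\|w_j+\tau g_j-w_{j-1}\|\le5\tau\varepsilon$ and $\|g_0\|\le L$. By Lemma A1, the functions $a_j(t):=\|\tilde\rho_t-w_j\|$ satisfy

$$\tau\dot a_j\le a_{j-1}-a_j+5\tau\varepsilon\quad(j\ge1),\qquad a_0(t)\le3\varepsilon+Lt,\qquad a_j(0)\le3\varepsilon+Lj\tau .$$

The functions

$$\bar a_j(t):=4\varepsilon+5\varepsilon t+C\big((t-j\tau)^2+t\tau\big)$$

satisfy the first relation with equality. They dominate $a_j$ when $j=0$ or $t=0$. Induction on $j$ therefore gives $a_j\le\bar a_j$. Choosing $j$ with $|t-j\tau|\le\tau$, we obtain

$$\|\tilde\rho_t-\rho_t\|\le\bar a_j(t)+L\tau+3\varepsilon\le(8+5T)\varepsilon .$$

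Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### B. Planar Networks

A *network* consists of:

- a finite planar directed graph, with multiple edges allowed and no loops;
- disjoint closed cubes $K_a\subset\Omega$, one for each node;
- for each edge $e$, a point $z_e\in\Omega\setminus\bigcup_aK_a$ and a smooth function $h_e(u,\nu)$ that vanishes for $u$ outside a compact subset of $(0,\infty)$.

Write $e^-$ and $e^+$ for the tail and head of $e$. The dynamics of the network are

$$|K_a|\,\dot u_a=Y_a(u):=\sum_{e^+=a}h_e\big(u_{e^-},\mu(z_e)\big)-\sum_{e^-=a}h_e\big(u_a,\mu(z_e)\big), \tag{12}$$

where $u_a(0)$ is the average of $\rho_0$ over $K_a$.

The construction below uses hidden variables, as in the approximation theory of recurrent neural networks [15]. It also uses the classical planar crossover of circuit theory [16].

**Lemma B1.** *Consider $\dot y=\Xi(y,\zeta,E(y,\zeta))$, where $\Xi$ and the scalar function $E$ are smooth. Suppose that solutions exist on $[0,T]$ for $(y(0),\zeta)$ in a compact set. Let $q(0)$ range over a compact subset of $(0,\infty)$. For a suitable constant $c$, the $y$-components of the solutions of*

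$$\dot y=\Xi(y,\zeta,q-c),\qquad\dot q=R\big(E(y,\zeta)+c-q\big)$$

*converge uniformly to the original solutions as $R\to\infty$, and $q$ stays in a compact subset of $(0,\infty)$.*

*Proof.* Take $c>\sup|E|$ on a compact neighborhood of the original trajectories. While $y$ remains in that neighborhood, $q$ is an average of $q(0)$ and past values of $E+c$. Hence $q$ stays in a compact subset of $(0,\infty)$, and $\dot y$ is bounded independently of $R$. It follows that $|q-c-E|\le C(e^{-Rt}+1/R)$. Grönwall's lemma gives an error $O(1/R)$ in $y$, so $y$ does not leave the neighborhood when $R$ is large. ∎

We refer to this operation as *storing* $E$ in $q$.

**Lemma B2.** *For every behavior $S$ and $\varepsilon>0$, there are a network and a number $\varepsilon'>0$ with the following properties, for all $t\le T$ and all data.*

1. *The solution $\bar u(t)$ of (12) stays in a fixed compact subset of the positive orthant.*
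2. *Any probability density $\rho$ whose averages over the $K_a$ are within $\varepsilon'$ of $\bar u_a(t)$ satisfies $W_1(\rho,S_t(\mu,\rho_0))\le\varepsilon$.*

*Proof.* It suffices to obtain the bound $C\varepsilon$, with $C$ depending only on $\Omega$.

**1) Sampling.** Take the cubes of a fine grid that lie in $\Omega$, and shrink them slightly. This gives disjoint *main cubes* $K_1,\dots,K_N$ of equal volume $V$. We can arrange that they have diameter at most $\varepsilon$ and together carry at least $1-\varepsilon$ of the mass of every $\rho_0$.

Let $m^0\in\mathbb R^N$ list the averages of $\rho_0$ over these cubes. Let $\zeta$ list the values of $\mu$ at the grid vertices in $\Omega$. For a positive vector $m$, let $\hat m$ be the probability density proportional to $\sum_im_i1_{K_i}$.

The data are equicontinuous, and by compactness $S$ is uniformly continuous with respect to their uniform norms. So for a fine enough grid, the following hold.

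- $W_1(\widehat{m^0},\rho_0)\le\varepsilon$.
- Every probability measure is within $\varepsilon$ in $W_1$ of $\hat\pi$, for some positive probability vector $\pi$.
- For some $\theta>0$, two *samples* $(t,m^0,\zeta)$ at distance at most $\theta$ come from values of $S$ at $W_1$ distance at most $\varepsilon$.

Cover the compact set of samples by finitely many balls of radius $\theta$ centered at samples, and take a subordinate smooth partition of unity $\chi_\alpha$. Let $\hat\pi_\alpha$ approximate a value of $S$ belonging to the center of ball $\alpha$. Let $\omega(t)\in[0,1]$ be smooth, with $\omega(0)=1$, and supported where $W_1(S_t,\rho_0)\le\varepsilon$ for all data. Define

$$\Gamma(t,m^0,\zeta):=\omega(t)\,m^0+(1-\omega(t))\Big(\sum_im^0_i\Big)\sum_\alpha\chi_\alpha(t,m^0,\zeta)\,\pi_\alpha .$$

On samples, $\Gamma$ is positive, equals $m^0$ at $t=0$, and has the same sum as $m^0$. Convexity of $W_1$ gives $W_1(\hat\Gamma,S_t)\le2\varepsilon$. Consequently, a probability density whose averages over the main cubes are close enough to $\Gamma$ lies within $C\varepsilon$ of $S_t$.

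It remains to construct networks whose main variables approximate $\Gamma$ arbitrarily well.

**2) An autonomous system.** Fix a point $z_0\in\Omega$ that is neither in a main cube nor a grid vertex. Every *hidden* variable introduced below starts at the value $\rho_0(z_0)$. With hidden variables $p\in\mathbb R^N$ and $\tau,\tau'\in\mathbb R$, consider

$$\dot m=(\partial_t\Gamma)\Big(\tau-\tau',\ m-\frac{p-\tau'\mathbf 1}{\gamma},\ \zeta\Big),\qquad\dot p=\gamma\dot m,\qquad\dot\tau=1,\qquad\dot\tau'=0 .$$

The solution with $m(0)=m^0$ has $\tau-\tau'=t$ and $p=\tau'\mathbf 1+\gamma(m-m^0)$, so that $m=\Gamma(t,m^0,\zeta)$. For small $\gamma>0$, all variables remain uniformly positive.

Since $\sum_im_i$ is constant along these solutions, they also solve the system in which the main equations are rewritten as

$$V\dot m_i=J_{i-1}-J_i,\qquad J_0=J_N=0, \tag{13}$$

with $J_i:=-V\sum_{j\le i}\partial_t\Gamma_j$ for $0<i<N$, evaluated at the same arguments.

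We now make finitely many modifications. Each changes the existing trajectories by an arbitrarily small amount and keeps all variables uniformly positive.

**3) Sums of functions of one variable.** Approximate the $J_i$ and the hidden right-hand sides by polynomials, uniformly near the trajectories. By polarization, each polynomial is a linear combination of powers of linear forms. Store each $J_i$, $0<i<N$, in a new hidden node $o_i$. Then store each of the linear forms in a new hidden node.

In the resulting system, $J_i=u_{o_i}-c_i$ for constants $c_i$. Each hidden equation has the form

$$\dot u_a=\sum_ch_{ac}(u_c)+\sum_j\hat h_{aj}(\zeta_j), \tag{14}$$

where $c$ ranges over main and hidden nodes. Draw a *wire* $c\to a$ for each nonzero term $h_{ac}$ with $c\ne a$.

**4) Planarity.** Draw the path $1,o_1,2,o_2,\dots,N$ on a line. Draw the other nodes and all wires on one side of this line, with finitely many simple crossings.

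Suppose that the wires $c\to a$ and $c'\to a'$ cross. Store the occurrence of $u_c$ in the equation of $a$ in a variable $q$, and that of $u_{c'}$ in the equation of $a'$ in a variable $q'$. In the equations of $a$ and $a'$, write

$$q=(q+q')-q',\qquad q'=(q+q')-q .$$

Store $q+q'$ in $s$. Then store $s-q'$ in $\tilde q$ and $s-q$ in $\tilde q'$. The system again has the form (14).

Place $s$ at the crossing. Place $q$ and $\tilde q$ just before and after it on the first wire, and $q'$ and $\tilde q'$ likewise on the second. The only additional wires are $q'\to\tilde q$ and $q\to\tilde q'$. They join neighbors around $s$ and cross nothing. One crossing has thus been removed, and repeating the procedure makes the graph planar.

**5) Conservation of mass.** Give each hidden node $a$ a cube of volume $\kappa^2$. Attach to it a new leaf $a^*$, its *reservoir*, with a cube of volume $\kappa$. Place these cubes disjointly, so that they shrink to $z_0$ as $\kappa\to0$. Introduce the following flows.

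- For each $0<i<N$, a flow $J_i$ from $o_i$ to $i+1$ and a flow $-J_i$ from $o_i$ to $i$.
- For each wire, a flow $\kappa^2h_{ac}(u_c)$ from $c$ to $a$. If $c$ is hidden, add a flow $-\kappa^2h_{ac}(u_c)$ from $c$ to $c^*$.
- For each hidden $a$, flows $-\kappa^2h_{aa}(u_a)$ and $-\kappa^2\hat h_{aj}(\zeta_j)$ from $a$ to $a^*$.

Each flow depends only on the variable at its tail and on at most one value of $\mu$. The graph remains planar.

The equations (14) are reproduced exactly. The equations (13) are perturbed by $O(\kappa^2)$, and the reservoir variables move by $O(\kappa)$. The initial averages over the small cubes tend uniformly to $\rho_0(z_0)$. For small $\kappa$, the trajectories therefore have the required properties.

Finally, multiply each flow by a cutoff function of its tail variable, equal to one on the range of the trajectories. ∎

### C. Analysis of Second-Order Controllers

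Let $b:=\beta^{-1}$, so that $0<b'\le1$. The function $H$ is convex and satisfies $H(r)\ge r^2/4-C$.

If $\int\rho\ge1/2$ and $\|\rho\|_{L^2}\le M$, then $\rho$ lies between two positive constants on a set of measure bounded below, with all bounds depending only on $M$ and $\Omega$. Poincaré's inequality then gives

$$\|\beta(\rho)\|_{H^1}\le C_M\big(1+\|\nabla\beta(\rho)\|_{L^2}\big). \tag{15}$$

Enforcing positivity through the variable $\xi=\beta(\rho)$ follows the boundedness-by-entropy method [17].

**Lemma C1.** *An admissible order-2 controller has an energy solution for each datum.*

*Proof.* Let $\xi^j(t)$ be the polynomial of degree at most $j$ that solves

$$\frac d{dt}\int\Big(b(\xi^j)+\frac{\xi^j}{j}\Big)\eta=\int\big(f(x,b(\xi^j),\mu)-A\nabla\xi^j\big)\cdot\nabla\eta+B(\xi^j,\eta)$$

for all polynomials $\eta$ of degree at most $j$. Take $\xi^j(0)\to\beta(\rho_0)$ uniformly. This is an ODE with a positive definite mass matrix. Putting $\eta=\xi^j$ and $\rho^j:=b(\xi^j)$ gives

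$$\frac d{dt}\int\Big(H(\rho^j)+\frac{(\xi^j)^2}{2j}\Big)+\int A\nabla\xi^j\cdot\nabla\xi^j=\int f\cdot\nabla\xi^j .$$

Since $f$ is bounded, $\rho^j$ and $j^{-1/2}\xi^j$ are bounded in $L^\infty(0,T;L^2)$, and $\nabla\xi^j$ is bounded in $L^2(0,T;L^2)$. In particular, the solution exists on $[0,T]$. Taking $\eta=1$ gives $\int\rho^j\to1$ uniformly in time. By (15), $\xi^j$ and $\rho^j$ are bounded in $L^2(0,T;H^1)$.

For each polynomial $\eta$, the functions $\int(\rho^j+\xi^j/j)\eta$ are bounded in $H^1(0,T)$. Along a subsequence, therefore, $\rho^j_t\rightharpoonup\rho_t$ in $L^2$ for every $t$, with a weakly continuous limit.

The embedding $H^1\subset L^2$ is compact, so the $L^2$ norm is controlled by an arbitrarily small multiple of the $H^1$ norm plus finitely many polynomial moments. Hence $\rho^j\to\rho$ in $L^2(0,T;L^2)$, and almost everywhere along a further subsequence.

Fatou's lemma applied to $(\xi^j)^2$ shows that $\rho>0$ almost everywhere. Thus $\xi^j\rightharpoonup\beta(\rho)$ in $L^2(0,T;H^1)$. Passing to the limit gives (5) for polynomials, and then for all smooth $\eta$ by density. Weak lower semicontinuity gives (6). ∎

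**Construction of the controller.** Fix a network from Lemma B2, with all $\bar u_a(t)\in[3c_0,M]$ for some $c_0>0$. Choose $\beta$ with $\beta(r)=r$ for $r\ge c_0$. The controller has three positive parameters: $\delta$ and $\lambda$ will be small, and $\Lambda$ will be a large integer. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors, and write $x=(x_1,x')$.

For each edge, place a small open axis-parallel cube $Z_e$ within distance $\delta$ of $z_e$. Choose the closures of these cubes in $\Omega$, disjoint from each other and from the $K_a$. Join the center of the left face of $Z_e$ (in the $x_1$ direction) to $K_{e^-}$ by an arc, and the center of the right face to $K_{e^+}$.

These arcs can be chosen in $\Omega$, pairwise disjoint, and meeting the cubes only at their endpoints. For $n\ge3$, this follows by general position. For $n=2$, subdivide each edge once, draw the resulting planar graph, and thicken its vertices to discs. Then apply a homeomorphism of the plane onto $\Omega$ that takes these discs to the prescribed squares and the two attachment points of each edge disc to the face centers.

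Divide each $Z_e$ into thirds along $x_1$. Let $U_a$ be the union of a thin connected open neighborhood of $K_a$ and its arcs with the open end thirds to which these arcs are attached. We take the neighborhoods so thin that the $U_a$ have disjoint closures in $\Omega$ and meet the cubes $Z_e$ only in those end thirds.

Let $g_e(x_1)$ be smooth, equal to $0$ to the left of the middle third and $1$ to its right, with $g_e'>0$ inside it. A partition of unity gives smooth functions $0\le\phi_a\le1$ such that:

- $\phi_a=1$ on $U_a$, and $\phi_a=0$ on every other $U_c$;
- on $Z_e$, we have $\phi_{e^+}=g_e$ and $\phi_{e^-}=1-g_e$, and all other $\phi_a$ vanish;
- $|\operatorname{supp}\phi_a\setminus K_a|\le\delta^2$, provided that the $Z_e$ and the neighborhoods were chosen small enough.

Choose $\vartheta_e\in C_c^\infty(Z_e)$ with $\vartheta_e\ge0$, $\int\vartheta_eg_e'=1$, and $g_e\le\delta$ on its support. Choose $c_e\in C_c^\infty(Z_e)$ which, on the middle third, depends only on $x'$ and is not identically zero. Let $\omega_0,\omega_e\ge0$ be smooth and positive exactly on $\bigcup_aU_a$ and on $Z_e$, respectively. With $P_e\xi:=g_e'\,\partial_1^2\xi-g_e''\,\partial_1\xi$, define

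$$f(x,u,\nu):=\sum_e\vartheta_e(x)h_e(u,\nu)\,\mathbf e_1,\qquad A_0:=\omega_0I+\sum_e\omega_e\,(I-\mathbf e_1\mathbf e_1^\top),$$

$$\mathcal L_0\xi:=\sum_e\Big[\big(\partial_1(c_eg_e'\,\partial_2\xi)+c_eg_e''\,\partial_2\xi\big)\mathbf e_1+c_e(P_e\xi)\,\mathbf e_2\Big].$$

Integration by parts gives

$$B_0(\xi,\eta):=\int\mathcal L_0\xi\cdot\nabla\eta=\sum_e\int c_e\big(P_e\xi\,\partial_2\eta-\partial_2\xi\,P_e\eta\big),$$

which is skew-symmetric. The controller is (4) with $A:=\lambda I+\Lambda A_0$ and $\mathcal L:=\Lambda\mathcal L_0$. Since $P_e1=P_eg_e=0$, we have

$$A_0\nabla\phi_a=0,\qquad B_0(\xi,\phi_a)=0\quad\text{for all }\xi\in H^1. \tag{16}$$

**Basic bounds.** Below, $C$ denotes constants independent of $\delta,\lambda,\Lambda$. Constants $C'$ may depend on $\delta$ and the geometry, but not on $\lambda,\Lambda$. All are uniform over data and energy solutions.

Let $\mathcal G(x,r):=\int_0^rf(x,u,\mu(x))\beta'(u)\,du$. By the chain rule and the compact support of $f$,

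$$\int f\cdot\nabla\xi=-\int(\nabla_x\cdot\mathcal G)(x,\rho)=:I_*(\rho).$$

Also put $I_a(\rho):=\int f(x,\rho,\mu)\cdot\nabla\phi_a$ and $O:=\bigcup_aU_a\cup\bigcup_eZ_e$. The functionals $I_*$ and $I_a$ depend only on $\rho|_O$. They are bounded and Lipschitz in $L^2(O)$, with constant $C'$. Hence (6) yields

$$\|\rho_t\|_{L^2}^2+\int_0^T\!\!\int\big(\lambda|\nabla\xi|^2+\Lambda A_0\nabla\xi\cdot\nabla\xi\big)\le C'. \tag{17}$$

Let $d(t)$ be the $L^2(O)$ distance from $\rho_t$ to the set of functions $b(\sum_av_a\phi_a)$ with $v_a\in\mathbb R$.

**Lemma C2.** *For fixed $\delta$ and $\lambda$, we have $\int_0^Td(t)^2\,dt\to0$ as $\Lambda\to\infty$, uniformly over data and energy solutions.*

*Proof.* Suppose that the integral stays bounded below along a sequence of solutions with $\Lambda\to\infty$. Divide $[0,T]$ into $\Lambda$ equal intervals. Since $d$ is bounded, the mean of $d^2$ is bounded below on a fixed fraction of them. By (15) and (17), one of these intervals also has a bounded mean of

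$$\|\xi\|_{H^1}^2+\Lambda\int A_0\nabla\xi\cdot\nabla\xi .$$

Rescale this interval to $(0,T)$, with new time $s$. Equation (5) becomes

$$\frac d{ds}\int\rho\,\eta=B_0(\xi,\eta)-\int A_0\nabla\xi\cdot\nabla\eta+\frac1\Lambda\int(f-\lambda\nabla\xi)\cdot\nabla\eta .$$

Thus $\rho$ and $\xi$ are bounded in $L^2(0,T;H^1)$, and $\partial_s\rho$ is bounded in $L^2(0,T;(H^2)')$. By the Aubin–Lions lemma, a subsequence of $\rho$ converges in $L^2(0,T;L^2)$. As in Lemma C1, the limits satisfy $\xi=\beta(\rho)$. They also satisfy

$$A_0\nabla\xi=0,\qquad\frac d{ds}\int\rho\,\eta=B_0(\xi,\eta). \tag{18}$$

By the first identity, for almost every $s$ the function $\xi$ equals a constant $v_a$ on each $U_a$ and depends only on $x_1$ in each $Z_e$.

In the second identity, take $\eta=\chi(x_1)\,\partial_2c_e(x')$, supported in the middle third of $Z_e$. Then $\int\rho\,\eta=0$, because $\rho$ is independent of $x'$ there. Therefore

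$$0=B_0(\xi,\eta)=-\langle P_e\xi,\chi\rangle\int(\partial_2c_e)^2\,dx' .$$

The last integral is positive. Hence $P_e\xi=0$ on the middle third, which means that $\partial_1(\partial_1\xi/g_e')=0$. So $\xi$ is an affine function of $g_e$ there.

Being an $H^1$ function of $x_1$ on $Z_e$, it is continuous, and so it equals $(1-g_e)v_{e^-}+g_ev_{e^+}$. Thus $\xi=\sum_av_a\phi_a$ on $O$. By strong convergence, the mean of $d^2$ on the chosen intervals tends to zero, a contradiction. ∎

(**Theorem 8.**) *Every behavior is achievable at order $2$.*

*Proof.* Energy solutions exist by Lemma C1. Taking $\eta=1$ in (5) shows that they are probability densities. By (2) and Lemma B2, it suffices to make their averages over the $K_a$ uniformly close to $\bar u_a$.

Put $u_a(t):=|K_a|^{-1}\int\rho_t\phi_a$. Then $|u(0)-\bar u(0)|\le C\delta$. By (5) and (16),

$$|K_a|\,\dot u_a=I_a(\rho_t)-\lambda\int\nabla\xi\cdot\nabla\phi_a. \tag{19}$$

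By (17), the last term has norm at most $C'\sqrt\lambda$ in $L^1(0,T)$.

First consider a function $\rho'=\sum_av_a\phi_a$ with all $v_a\in[c_0,M+2c_0]$. On $O$, we have $\rho'\ge c_0$ and so $\beta(\rho')=\rho'$. On the support of $\vartheta_e$, the function $\rho'$ is within $C\delta$ of $v_{e^-}$, and $\mu$ is within $C\delta$ of $\mu(z_e)$. Therefore

$$|I_a(\rho')-Y_a(v)|\le C\delta,\qquad I_*(\rho')=\sum_av_aI_a(\rho')\le C_0, \tag{20}$$

where $C_0>0$ depends only on the network and $\mathcal D$.

Let $G(t)$ be the right side of (6), and put

$$G_0:=\sup_{\mathcal D}\int H(\rho_0)+C_0T+1 .$$

For small $\delta$, let $[0,t^*]$ be the largest interval in $[0,T]$ on which $G\le G_0$ and $\max_a|u_a-\bar u_a|\le c_0$. On this interval, (6) gives $\|\rho_t\|_{L^2}\le C$. By the bound on the support of $\phi_a$, the number $u_a(t)$ is then within $C\delta$ of the average of $\rho_t$ over $K_a$.

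For $t\le t^*$, let $b(\sum_av_a\phi_a)$ attain the distance $d(t)$ up to an error that we send to zero. Then $|u_a-b(v_a)|\le C(\delta+d(t))$. If $\delta$ and $d(t)$ are below a fixed threshold, this forces $v_a=b(v_a)\in[c_0,M+2c_0]$. Since $Y$ is Lipschitz, (20) gives

$$|I_a(\rho_t)-Y_a(u)|\le C\delta+C'd(t),\qquad I_*(\rho_t)\le C_0+C'd(t).$$

If $d(t)$ exceeds the threshold, the same bounds hold with a larger $C'$, because $I_a$, $I_*$, and $Y$ are bounded.

Comparing (19) with (12) and applying Grönwall's lemma, we obtain on $[0,t^*]$

$$|u-\bar u|\le C\delta+C'\Big(\sqrt\lambda+\int_0^Td\Big),\qquad G\le G_0-1+C'\int_0^Td .$$

Choose first $\delta$ small, then $\lambda$ small, and then $\Lambda$ large using Lemma C2. Both inequalities defining $t^*$ become strict, so $t^*=T$ by continuity. The same choices make the averages of $\rho_t$ as close to $\bar u(t)$ as required. ∎

### D. Limitations of Low-Order Controllers

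(**Proposition 9.**) *A behavior achievable at order $0$ or $1$ satisfies (7).*

*Proof.* By Theorem 6, it suffices to consider order 0. Entropy solutions with the same setpoint satisfy (7) by [10]. Convergence in $W_2$ implies weak convergence of measures, and the total variation is weakly lower semicontinuous. Hence (7) passes to the limit. ∎

(**Corollary 10.**) *For every setpoint, the geodesic behavior has order $2$ whenever $\mathcal D$ contains a suitable pair of data.*

*Proof.* Since $\mu$ is absolutely continuous, the optimal plan between $\mu$ and any probability measure is unique. By stability of optimal plans, it depends weakly continuously on the two marginals [12]. Thus $S$ is a behavior. By Theorem 8 and Proposition 9, it remains to violate (7).

Cut $\Omega$ by a hyperplane $\{x_1=\text{const}\}$ into open left and right parts $\Omega_L,\Omega_R$ of equal $\mu$-mass. Choose distinct points $p_1,p_2,p_3\in\Omega$, from left to right, on a line parallel to $\mathbf e_1$. The measures

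$$\nu:=\tfrac12(\delta_{p_1}+\delta_{p_2}),\qquad\nu':=\tfrac12(\delta_{p_2}+\delta_{p_3})$$

satisfy $\|\nu-\nu'\|=1$. In each case, the optimal plan sends the left atom to $\Omega_L$ and the right atom to $\Omega_R$. At fraction $s$, the two geodesics are therefore carried, respectively, by

$$\big((1-s)p_1+s\Omega_L\big)\cup\big((1-s)p_2+s\Omega_R\big)\quad\text{and}\quad\big((1-s)p_2+s\Omega_L\big)\cup\big((1-s)p_3+s\Omega_R\big).$$

For small $s>0$ these sets are disjoint, so the two measures are at distance $2$. Fix such a value $s=s(t)$.

Now replace each $\delta_{p_i}$ by a smooth positive probability density that approximates it weakly, using the same approximation of $\delta_{p_2}$ in both measures. The resulting densities satisfy $\|\rho_0-\rho_0'\|\le1$. By weak continuity of the plans and lower semicontinuity of the total variation, sufficiently good approximations satisfy

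$$\|S_t(\mu,\rho_0)-S_t(\mu,\rho_0')\|>3/2 .$$

This violates (7). ∎
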